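\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rms}[1]{[\![#1]\!]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Coherence-Aware Distributed Learning:\\ The Near-Minimax Cost of Unequal Model Reception}
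\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the devices of a wireless federated learning system have unequal coherence times, they decode unequal parts of the broadcast model. Karbalayghareh, Love, and Brinton gave a non-convex convergence bound for this setting that contains an error floor and does not depend on which parameters are missed. We show that this bound can fail, and we determine the cost of partial reception. Suppose that $K$ equally weighted devices have nested masks that keep fractions $p_1\le\dots\le p_K$ of the broadcast. With smoothness $L$, initial gap $\Delta$, and gradient heterogeneity $\omega^2$ that is not too small, the masks contribute
$\max_k\frac{k}{K}\min\{\omega^2,\,L\Delta,\,L\Delta/(p_kT)\}$
to the optimal squared gradient norm of zero-respecting schemes after $T$ rounds in high dimension. Our upper and lower bounds agree within a factor $O(\sqrt{\log\log K})$ for every such family of masks, and within a constant for a bounded number of device types. The upper bound combines interleaving, extrapolation of the received parameters, and occasional replays of past models. It has no error floor under downlink noise of constant variance. Without interleaving a floor is unavoidable, and we find its order.
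\end{abstract}

\section{Introduction}
In federated learning (FL), a parameter server (PS) repeatedly sends a model to edge devices, which return updates computed from their own data~\cite{McMahan}. Over a wireless downlink, the part of the model that a device can decode depends on its coherence time. A fast-fading device spends part of each block on channel estimation, while a static device can use the whole block for data.

Karbalayghareh, Love, and Brinton~\cite{KLB} proposed serving both kinds of devices by product superposition, which places some parameters on the pilot slots. Dynamic devices miss these parameters and replace them by previous local model filling (PLMF). Theorem~1 of~\cite{KLB} bounds the average squared gradient norm of the resulting scheme. Its right-hand side contains a sum of unknown model increments and a floor proportional to the largest noise variance. It does not involve the number of dynamic devices or the amount that each of them misses.

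This paper asks how the best achievable error depends on these quantities. A device that decodes a fraction $p$ of each broadcast needs about $1/p$ rounds to refresh its copy of the model. One might expect training to slow down by the largest of these refresh times, or by their average. We show that both guesses are too pessimistic. The governing quantity is, up to a factor $O(\sqrt{\log\log K})$, the largest product of a refresh time and the total weight of the devices that are at least that slow.

\subsection{Related Works}
Noisy model delivery was studied by Amiri \emph{et al.}~\cite{Amiri} and by Wei and Shen~\cite{Wei}. For non-convex losses, Upadhyay and Hashemi~\cite{Upadhyay} obtained a floor proportional to the downlink noise variance and removed it by increasing the signal-to-noise ratio over time. A distortion term that is unaffected by the learning rate also appears in the recent analysis of Qin \emph{et al.}~\cite{Qin}. Hu \emph{et al.}~\cite{Hu} examined the staleness caused by decoding failures under differential coding. The journal version~\cite{KLB2} of~\cite{KLB} adds frequency selectivity and an over-the-air uplink, and fills a missing entry with its last received value.

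Unequal refresh times also arise in asynchronous optimization with heterogeneous data. Gu \emph{et al.}~\cite{Gu} obtained a non-convex rate whose leading term involves the average inactivity of the devices, assuming Lipschitz Hessians. The time complexities of Tyurin and Richt\'arik~\cite{TR} and of Maranjyan and Richt\'arik~\cite{Ringleader} have a deterministic term proportional to the largest computation time. This is optimal when only the global loss is smooth, whereas~\cite{KLB} assumes that every local loss is smooth. Gruntkowska \emph{et al.}~\cite{Gruntkowska} and Tyurin~\cite{Tyurin} proved lower bounds for randomly sparsified downlinks, and Patel \emph{et al.}~\cite{Patel} gave heterogeneity-dependent lower bounds for perfect links. To our knowledge, the dependence on a whole profile of reception fractions has not been determined.

Several of our tools are known. Linear prediction of stale weights is used in pipelined training~\cite{Kosson}, and our replay corrections are control variates in the spirit of~\cite{Scaffold}. Lemma~\ref{lem:square} is a discrete form of the square-function estimates of Dorronsoro~\cite{Dorronsoro} and Jones~\cite{Jones}. The lower bounds follow the zero-chain method of Carmon \emph{et al.}~\cite{Carmon}. They split the chain between devices as in~\cite{AS} and randomize its gradient as in~\cite{Arjevani}. We prove every estimate that we use.

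\subsection{Contributions}
We keep the masked noisy downlink, the perfect uplink, and the gradient budget of~\cite{KLB}, and we change the protocol. Our contributions are the following.
\begin{itemize}
\item We give a scheme whose error has no floor and no term involving its own iterates (Theorem~\ref{th:upper}). It needs no bound on heterogeneity when all devices are scheduled. The main step is to show that the gradient errors of devices with different refresh times can be made both square-summable and almost orthogonal.
\item We prove a lower bound for all zero-respecting schemes, including those with local steps (Theorem~\ref{th:lower}). For nested masks it matches the upper bound within $O(\sqrt{\log\log K})$ (Corollary~\ref{cor:minimax}).
\item For masks that always hide the same parameters, we show that the bound of~\cite{KLB} can fail (Proposition~\ref{prop:fail}), and we find the optimal floor up to a constant (Corollary~\ref{cor:two}).
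\end{itemize}

\section{System Model}
There are $K\ge2$ devices with weights $w_k>0$ that sum to one. The global loss is
\begin{align*}
F(\btheta)=\sum_{k=1}^K w_kF_k(\btheta),\qquad \btheta\in\mathbb{R}^d .
\end{align*}
Training lasts $T\ge 2$ rounds. In round $t=0,\dots,T-1$, the PS broadcasts a vector $\btheta^{(t)}$. Each device then evaluates at most $\tau$ stochastic gradients and may upload one vector without error. All parties know $\btheta^{(0)}$, for example through a shared seed.

\subsection{Channel Model}
As in~\cite[Sec.~IV]{KLB}, device $k$ has a fixed diagonal binary mask $\bA_k$ that marks the positions it can decode. Its \emph{reception fraction} is $p_k=\operatorname{tr}(\bA_k)/d$. We allow the PS to assign coordinates to positions by a permutation $\bPi$ that changes between rounds according to a public schedule. Device $k$ then observes
\begin{align*}
\bA_k\big(\bPi\btheta^{(t)}+\be_k^{(t)}\big),
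\end{align*}
where $\be_k^{(t)}$ is noise. Such interleaving costs neither power nor bandwidth. The scheme of~\cite{KLB} corresponds to $\bPi=\mathbf{I}$.

Fix a sequence $\bPi_1,\bPi_2,\dots$ of permutations. An integer $1\le a_k<T$ is an \emph{age} of device $k$ if any $a_k$ consecutive permutations deliver every coordinate to it. By convention, $a_k=T$ is an age of every device. We call the masks \emph{nested} if their sets of decoded positions are totally ordered by inclusion.

\begin{lemma}\label{lem:interleave}
For nested masks, there is one sequence of permutations under which every device $k$ has age $\min\{\lfloor4/p_k\rfloor,T\}$.
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:short}.

The basic example is the \emph{two-type system}. Static devices decode everything, and dynamic devices, of total weight $w_D$, all miss the pilot positions, which form a fraction $\lambda\in(0,1)$ of the broadcast.

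\subsection{Baseline Filling Scheme}
Under PLMF, a device takes the decoded coordinates from the broadcast and the others from its last local model. It runs $\tau$ local steps with rate $\eta_\ell$, and the PS adds the weighted average of the local increments to its model. Let $\eta_g=\tau\eta_\ell\le1/(2L)$, let $\sigma_D^2$ bound the noise of the dynamic devices, and let the other constants be those of Section~\ref{sec:analysis}. Theorem~1 of~\cite{KLB} asserts that
\begin{align}
\frac1T\sum_{t<T}\E\|\nabla F(\btheta^{(t)})\|^2\le{}&\frac{4(F(\btheta^{(0)})-F^*)}{T\eta_g}+\frac{4L^2\tau\eta_g}{T}\sum_{t<T}\E\|\btheta^{(t)}-\btheta^{(t-1)}\|^2\nonumber\\
&+8L\eta_g\tau(\gamma^2+\omega^2)+4L\sigma_D^2.\label{eq:old}
\end{align}

\begin{proposition}\label{prop:fail}
Inequality~\eqref{eq:old} fails for a two-type system with two devices, quadratic losses, and no noise.
\end{proposition}
\noindent\emph{Proof:} See Appendix~\ref{app:short}.

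The proof of~\eqref{eq:old} treats the previous local model as close to the previous global model. This need not hold in a coordinate that is never received.

\section{Device Scheduling and Communication Protocol}
\label{sec:protocol}

\subsection{Scheduling and Downlink Signaling}
The PS schedules a set $\cI$ of devices whose complement has weight $w_{\rm out}\le1/2$, and it uses the weights $\tilde w_k=w_k/(1-w_{\rm out})$. The protocol has integer parameters $B\ge1$, $q\ge0$, and $n_k\ge1$, which are chosen in~\eqref{eq:q} and~\eqref{eq:param}. Device $k\in\cI$ belongs to \emph{class} $\cC_j$ if $j\ge0$ is the least integer with $2^jB\ge a_kn_k$.

The PS performs $N=\lfloor T/(4B)\rfloor$ \emph{steps}, starting from $\bx_0=\btheta^{(0)}$. In step $s$ it broadcasts the model $\bx_s$ for $B$ \emph{delivery rounds}. Over the whole run, the delivery rounds use $\bPi_1,\bPi_2,\dots$ in order. Each scheduled device then forms an estimate $\bz_{k,s}$ of $\bx_s$. During $B$ further rounds, in which the broadcast is ignored, it averages $B\tau$ stochastic gradients at $\bz_{k,s}$ and uploads the result $\bu_{k,s}$.

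\subsection{Extrapolated Filling}
A device of class $0$ estimates each coordinate by the mean of its first $n_k$ receptions in the current step.

A device of class $j\ge1$ puts $h=2^j$ and divides the steps into \emph{epochs} $\{mh,\dots,(m+1)h-1\}$. Fix a coordinate. Let $\bar y_m$ be the mean of its first $n_k$ receptions in the delivery rounds of epoch $m$, and let $\bar s_m$ be the mean of the steps at which they occurred. For $m<0$, let $\bar y_m$ be the known entry of $\bx_0$ and let $\bar s_m=mh$. At a step $s$ of epoch $m$, the corresponding entry of $\bz_{k,s}$ is
\begin{align}
(1+\alpha)\bar y_{m-1}-\alpha\bar y_{m-3},\qquad \alpha=\frac{s-\bar s_{m-1}}{\bar s_{m-1}-\bar s_{m-3}}.\label{eq:fill}
\end{align}
The denominator exceeds $h$ and the numerator lies in $(0,2h)$, so $0<\alpha<2$. The rule needs $O(d)$ memory. A device with $a_k=T$ never leaves epoch $0$ and therefore uses no reception.

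\subsection{Replays and Uplink Aggregation}
For a nonempty class $j\ge1$, divide the steps into \emph{frames} $\{m2^{j+q},\dots,(m+1)2^{j+q}-1\}$. When frame $m$ ends, the PS pauses training and draws a step $s^*$ uniformly from that frame, independently of the past. It rebroadcasts $\bx_{s^*}$ for $2^jB$ rounds, using $\bPi_1,\dots,\bPi_{2^jB}$. Each $k\in\cC_j$ averages the first $n_k$ receptions of every coordinate. In $B$ more rounds it averages $B\tau$ stochastic gradients at the resulting point and uploads their mean $\bu'_k$. The PS forms the correction
\begin{align*}
\bc_{j,m+1}=\sum_{k\in\cC_j}\tilde w_k(\bu'_k-\bu_{k,s^*}),\qquad \bc_{j,0}=\mathbf0 .
\end{align*}
Replays that are due together are performed one after another. The model update is
\begin{align}
\bx_{s+1}=\bx_s-\frac{\bg_s}{2L},\qquad \bg_s=\sum_{k\in\cI}\tilde w_k\bu_{k,s}+\sum_{j\ge1}\bc_{j,\lfloor s/2^{j+q}\rfloor}.\label{eq:update}
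\end{align}
The PS returns a uniformly random model among $\bx_0,\dots,\bx_{N-1}$, or $\bx_0$ if $N=0$.

\section{Convergence Analysis}
\label{sec:analysis}

\subsection{Preliminaries}
Let $F^*=\inf F$ and suppose that $F(\btheta^{(0)})-F^*\le\Delta$ with $\Delta>0$. The error of a scheme that returns $\hat\btheta$ is $\cE=\E\|\nabla F(\hat\btheta)\|^2$. When $\hat\btheta$ is drawn uniformly from the global models, this is the criterion of~\eqref{eq:old}.

The \emph{tail weight} of device $k$ and the \emph{disparity index} of the scheduled set are
\begin{align*}
W_k=\sum_{l:\,a_l\ge a_k}w_l,\qquad P=\max_{k\in\cI}W_ka_k .
\end{align*}
Markov's inequality gives $P\le\sum_kw_ka_k$. If the ages take $D$ distinct values, put
\begin{align}
J=\min\Big\{D,\ \log_2\frac1{\min_kw_k}\Big\},\qquad q=\lceil\log_2J\rceil,\qquad \ell=\sqrt{q+1}.\label{eq:q}
\end{align}
Thus $\ell\le\sqrt2$ in the two-type system, and $\ell\le\sqrt{2+\log_2\log_2K}$ for equal weights.

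The lower bounds use a noiseless channel and $\btheta^{(0)}=\mathbf0$. A possibly randomized scheme is \emph{zero-respecting} if its permutation schedule is fixed in advance and it obeys two rules.
\begin{itemize}
\item A coordinate of a broadcast or returned vector is nonzero only if it was nonzero in an earlier upload.
\item A coordinate of a device's query point or upload is nonzero only if the device has received a nonzero value for it, or has computed a gradient in which it is nonzero.
\end{itemize}
This class contains PLMF, zero-filling, filling by the last received value, momentum, error feedback, and our scheme. Some restriction is needed, since one noiseless real number can encode an entire model.

\subsection{Assumptions}
\noindent\emph{Assumption 1:} Each $\nabla F_k$ is $L$-Lipschitz, where $L>0$.

\noindent\emph{Assumption 2:} Given the past and the other devices' minibatches, each stochastic gradient is unbiased and has variance at most $\gamma^2$.

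\noindent\emph{Assumption 3:} Given the past, $\be_k^{(t)}$ has mean zero, and $\E\|\bA_k\be_k^{(t)}\|^2\le\sigma_k^2$.

\noindent\emph{Assumption 4:} $\sum_kw_k\|\nabla F_k(\btheta)-\nabla F(\btheta)\|^2\le\omega^2$ for all $\btheta$.

These are the assumptions of~\cite{KLB} with three points made precise. Smoothness has the Lipschitz form used in the proof there. The mean-zero conditions are conditional on the past. Assumption~4 uses the weights of the loss, and it agrees with~\cite{KLB} for equal dataset sizes.

\subsection{Main Results}
Define
\begin{align*}
\bar\gamma^2=\frac{\gamma^2}{\tau}\sum_kw_k^2,\qquad \nu=\sum_{k\in\cI:\,a_k<T}w_k\sqrt{W_k}\,a_k\sigma_k,
\end{align*}
and choose
\begin{align}
\Lambda=P+\nu\sqrt{\frac{LT}{\ell\Delta}},\qquad n_k=\Big\lceil\frac{\Lambda}{W_ka_k}\Big\rceil,\qquad B=\Big\lceil1320\,\ell\Lambda+\bar\gamma\sqrt{\frac{T}{L\Delta}}\,\Big\rceil.\label{eq:param}
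\end{align}
Below, $c$ and $C$ denote positive universal constants.

\begin{theorem}\label{th:upper}
Under Assumptions 1--4, for arbitrary masks with ages $a_k$, the scheme of Section~\ref{sec:protocol} uses at most $T$ rounds and satisfies
\begin{align}
\cE\le C\left(\frac{\ell PL\Delta}{T}+\bar\gamma\sqrt{\frac{L\Delta}{T}}+\nu\sqrt{\frac{\ell L^3\Delta}{T}}+w_{\rm out}\,\omega^2\right).\label{eq:main}
\end{align}
If all devices are scheduled, the last term is absent and Assumption~4 is not needed.
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:upper}.

For fixed ages and full scheduling, \eqref{eq:main} tends to zero at any noise level. With equal weights, $\bar\gamma^2=\gamma^2/(K\tau)$, so the sampling term has a linear speedup and does not depend on the ages.

\begin{theorem}\label{th:lower}
Fix the masks and a zero-respecting scheme.
\begin{enumerate}
\item[(a)] Let $\cS$ be a set of devices of weight $0<W\le1/2$, let $1\le a\le T$ be an integer, and let $d\ge2\lceil T/a\rceil$. Suppose that in any $a-1$ consecutive rounds, at least $\lceil T/a\rceil$ coordinates reach no device of $\cS$. Then there are losses satisfying Assumptions 1--4, with exact gradients and initial gap at most $\Delta$, for which
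\begin{align*}
\cE\ge\frac{W}{3000}\min\Big\{\omega^2,\ \frac{aL\Delta}{T}\Big\}.
\end{align*}
This holds for every $\tau$.
\item[(b)] If $d>2K\tau T$, there is an instance satisfying Assumptions 1--4, with initial gap at most $\Delta$, for which $\cE\ge V/2000$, where
$V=\min\{L\Delta,\sqrt{L\Delta\gamma^2/(K\tau T)}\}$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:lower}.

For given masks on a noiseless channel, let $\cE^*$ be the infimum over zero-respecting schemes of the worst-case error over all such instances.

\begin{corollary}\label{cor:minimax}
Let the weights be equal, let the masks be nested with $p_1\le\dots\le p_K$, and let $d>2K\tau T$. Suppose that $\omega^2\ge L\Delta\min\{1,1/(p_{\lfloor K/2\rfloor+1}T)\}$. Then
\begin{align*}
c\,(R+V)\le\cE^*\le C\,(\ell R+V),\qquad R=\max_{1\le k\le K}\ \frac kK\min\Big\{\omega^2,\ L\Delta,\ \frac{L\Delta}{p_kT}\Big\},
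\end{align*}
where $\ell$ is computed from the ages of Lemma~\ref{lem:interleave}.
\end{corollary}

\begin{corollary}\label{cor:two}
Consider the two-type system with noise bounds $\sigma_S^2$ and $\sigma_D^2$.
\begin{enumerate}
\item[(a)] With interleaving, the scheme achieves
\begin{align*}
\cE\le C\left[\Big(1+\frac{w_D}{1-\lambda}\Big)\frac{L\Delta}T+\bar\gamma\sqrt{\frac{L\Delta}T}+\Big(\sigma_S+\frac{w_D^{3/2}\sigma_D}{1-\lambda}\Big)\sqrt{\frac{L^3\Delta}T}\right].
\end{align*}
\item[(b)] Suppose that interleaving is not allowed and $w_D\le1/2$. Every zero-respecting scheme has worst-case error at least $c\,w_D\min\{\omega^2,L\Delta\}$ for every $T$. Our scheme achieves $C\,w_D\min\{\omega^2,L\Delta\}+O(T^{-1/2})$.
\end{enumerate}
\end{corollary}
\noindent\emph{Proofs:} See Appendix~\ref{app:cor}.

The formula for $R$ says that each group of slowest devices costs the smaller of two prices: the bias from leaving it out, and the time needed to keep it informed. Up to the factor $\ell$, only the most expensive group matters. The condition on $\omega^2$ holds for all large $T$ if $\omega>0$ and the median device receives something.

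\begin{remark}
We do not know whether the factor $\ell$ is necessary. We also do not prove that the coefficient $\nu$ of the noise term is optimal, although its order $T^{-1/2}$ equals that of the unavoidable sampling term. The constants are large and have not been optimized.
\end{remark}

\section{Examples}
The following comparisons are analytical. They use equal weights, nested masks, and $\gamma=\sigma_k=0$.

First let the reception fractions be spread evenly, $p_k=k/K$. The largest refresh time is $K$ and the average is about $\ln K$, but $P\le4$. With all devices scheduled and no bound on heterogeneity, Theorem~\ref{th:upper} gives $\cE=O(\sqrt{\log\log K}\,L\Delta/T)$. A guarantee proportional to the largest or the average refresh time would have $K$ or $\log K$ in place of $\sqrt{\log\log K}$.

Next let $p_k=(k/K)^2$, $\omega^2=L\Delta$, and $T\le K^2$. Then $R=L\Delta\max_k\min\{k/K,K/(kT)\}=\Theta(L\Delta/\sqrt T)$. This is attained, up to the factor $\ell$, by leaving out on the order of $K/\sqrt T$ slowest devices. Here the average refresh time is of order $K$, so a guarantee proportional to it says nothing until $T$ is of order $K$.

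\section{Conclusion}
We determined how unequal model reception limits non-convex FL, up to a factor $O(\sqrt{\log\log K})$. A parameter that is always hidden from a group of devices causes a floor that no zero-respecting filling rule removes. Interleaving and averaging remove the floor. Extrapolation and replays then reduce the remaining cost essentially to that of the most expensive group of slow devices. The exact dependence on downlink noise and the effect of an imperfect uplink are not addressed by our lower bounds.

\appendices

\section{Proofs of Lemma~\ref{lem:interleave} and Proposition~\ref{prop:fail}}
\label{app:short}

\subsection{Interleaving}
Label the positions by $\mathbb{Z}_d$ so that device $k$ decodes $\{0,\dots,p_kd-1\}$. Let $u_r\in[0,1)$ be the van der Corput sequence, obtained by reflecting the binary digits of $r$ about the binary point. Let $\bPi_r$ send coordinate $i$ to position $i+\lfloor du_r\rfloor$ modulo $d$. Coordinate $i$ then reaches device $k$ exactly when $du_r$ lies in the arc $[-i,-i+p_kd)$ of $\mathbb{R}/d\mathbb{Z}$.

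If $p_k=0$, the stated age is $T$. Otherwise choose $2^j\in[2/p_k,4/p_k)$. Any $2^j$ consecutive integers take all residues modulo $2^j$, so the corresponding $u_r$ meet every interval $[m2^{-j},(m+1)2^{-j})\subset[0,1)$. The cyclic gaps between the points $du_r$ are therefore smaller than $2^{1-j}d\le p_kd$, and each of the arcs above contains one of them. \hfill$\blacksquare$

\subsection{Failure of the Baseline Bound}
Take $K=d=2$, equal weights, $\tau\ge2$, $\btheta^{(0)}=\mathbf0$, $\bA_1=\mathbf I$, $\bA_2=\operatorname{diag}(0,1)$, and
\begin{align*}
F_1(\btheta)=\tfrac12\|\btheta-(1,0)\|^2,\qquad F_2(\btheta)=\tfrac12\|\btheta+(1,0)\|^2 .
\end{align*}
Then $L=\omega=1$, $\gamma=0$, and $\nabla F(\btheta)=\btheta$. All second coordinates stay zero. One round of local steps multiplies the distance to the local minimizer by some $\varrho\in(0,1)$. Let $x_t$ and $z_t$ be the first coordinates at the PS and at device~2. They satisfy
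\begin{align*}
z_{t+1}+1=\varrho(z_t+1),\qquad x_{t+1}-1=\tfrac{1+\varrho}2(x_t-1)-\tfrac{1-\varrho}2(z_t+1).
\end{align*}
Hence $x_t\to1$. As $T\to\infty$, the left side of~\eqref{eq:old} tends to $1$ and the right side tends to $8\eta_g\tau+4\sigma_D^2$. Since there is no noise, $\sigma_D$ may be arbitrarily small, and so may $\eta_g$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:upper}}
\label{app:upper}
A scheduled device of least age has $W_k\ge1/2$, so $P\ge1/2$. By~\eqref{eq:param}, each of
\begin{align}
BL\Delta/T,\qquad \bar\gamma^2/B,\qquad L^2\nu^2/\Lambda\label{eq:three}
\end{align}
is at most a constant times the sum of the first three terms in~\eqref{eq:main}. If $T<4B$, then $\cE=\|\nabla F(\bx_0)\|^2\le2L\Delta\le8BL\Delta/T$ and we are done. From now on $T\ge4B$, so $N\ge T/(8B)$.

\subsection{Class Weights and Number of Rounds}
Since $W_ka_k\le\Lambda$ on $\cI$, we have $a_kn_k\le a_k+\Lambda/W_k\le2\Lambda/W_k$. A device of class $j\ge1$ has $a_kn_k>2^{j-1}B$, and hence $W_k<4\Lambda/(2^jB)$. The devices with $W_k\le y$ have total weight at most $y$, because all of them are counted in the tail weight of the one of least age. As $\tilde w_k\le2w_k$, we obtain
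\begin{align}
\sum_{k\in\cC_j}\tilde w_k\le\kappa2^{-j}\quad(j\ge1),\qquad \kappa=\frac{8\Lambda}B\le\frac1{165\,\ell}.\label{eq:class}
\end{align}
A nonempty class thus has $j\le\log_2(1/\min_kw_k)$. The class of a device is also determined by its age. Hence there are at most $J\le2^q$ nonempty classes with $j\ge1$. All sums over $j$ below range over these classes.

The steps take $2NB$ rounds. Class $j$ has at most $N/2^{j+q}$ replays, each of at most $2^{j+1}B$ rounds. The total is at most $4NB\le T$.

\subsection{Pathwise Estimates}
Fix a realization. Put $\bx_s=\bx_0$ for $s<0$, $\bx_s=\bx_N$ for $s>N$, and $\bv_s=\bx_{s+1}-\bx_s$. For a sequence $\bu$, write $|\bu|^2=\sum_{s\ge0}\|\bu_s\|^2$.

For each coordinate, take the largest deviation of the path from its chord over the steps $s-2^r,\dots,s$. Let $\beta_r(s)$ be the Euclidean norm of the vector of these deviations.

\begin{lemma}\label{lem:square}
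$\sum_{r\ge1}4^{-r}|\beta_r|^2\le3|\bv|^2$.
\end{lemma}
\begin{proof}
Both sides are sums over coordinates, so let $d=1$. Put
\begin{align*}
\mu_i(s)=\frac{x_s-x_{s-2^i}}{2^i},\qquad \delta_i(s)=\frac{\mu_i(s)-\mu_i(s-2^i)}2 .
\end{align*}
These vanish for $s\le0$ and for large $s$. Since $\mu_{i+1}(s)=(\mu_i(s)+\mu_i(s-2^i))/2$, the parallelogram identity gives $|\mu_{i+1}|^2+|\delta_i|^2=|\mu_i|^2$. Hence $\sum_i|\delta_i|^2\le|\mu_0|^2=|v|^2$.

On $[s-2^r,s]$, let $f_i$ interpolate the path linearly between the nodes $s-m2^i$. Then $f_0$ is the path and $f_r$ is the chord. The difference $f_i-f_{i+1}$ vanishes at the nodes of $f_{i+1}$, and its values at their midpoints are $-2^i\delta_i(s-m2^{i+1})$ for $0\le m<2^{r-i-1}$. Therefore
\begin{align*}
\beta_r(s)\le\sum_{i<r}2^i\Big(\sum_{0\le m<2^{r-i-1}}\delta_i(s-m2^{i+1})^2\Big)^{1/2},
\qquad
2^{-r}|\beta_r|\le\sum_{i<r}2^{-(r-i+1)/2}|\delta_i| .
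\end{align*}
Young's convolution inequality completes the proof, because $\sum_{u\ge1}2^{-(u+1)/2}<\sqrt3$.
\end{proof}

Let $\bar\bz_{k,s}$ be the estimate that device $k$ would form from noiseless receptions of this path. For class $0$ it equals $\bx_s$. For the other classes, we define it for all $s\ge0$ by choosing arbitrary sample steps in each epoch that is not completed during the run. Put
\begin{align*}
\br_{j,s}=\sum_{k\in\cC_j}\tilde w_k\big(\nabla F_k(\bx_s)-\nabla F_k(\bar\bz_{k,s})\big).
\end{align*}
Let $\bar\br_{j,m}$ be the mean of $\br_{j,s}$ over frame $m$, with $\bar\br_{j,-1}=\mathbf0$. For $s$ in frame $m$, put $\beps_{j,s}=\br_{j,s}-\bar\br_{j,m-1}$.

\begin{lemma}\label{lem:orth}
Let $A=(\sum_j|\br_j|^2)^{1/2}$. Then
\begin{align*}
A\le35\,\kappa L|\bv|,\qquad \Big|\sum_j\beps_j\Big|\le5\kappa L|\bv|+\big(2+\sqrt{12q}\big)A .
\end{align*}
\end{lemma}
\begin{proof}
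In each coordinate, \eqref{eq:fill} reproduces affine paths exactly. It uses only steps in $[s-2^{j+2},s]$, and the absolute values of its coefficients sum to $1+2\alpha\le5$. Subtracting the chord, which passes through $\bx_s$, gives $\|\bx_s-\bar\bz_{k,s}\|\le5\beta_{j+2}(s)$ for $k\in\cC_j$. By~\eqref{eq:class}, $|\br_j|\le20\kappa L\,2^{-(j+2)}|\beta_{j+2}|$. Lemma~\ref{lem:square} and $20\sqrt3<35$ prove the first claim.

For the second claim, let $E_i$ replace a sequence by its means over the blocks $\{m2^i,\dots,(m+1)2^i-1\}$. These are nested orthogonal projections, and $E_0=I$. With $j^-=\max\{j-q,0\}$, write
\begin{align*}
\beps_j=(I-E_{j^-})\beps_j+(E_{j^-}-E_{j+2q})\beps_j+E_{j+2q}\beps_j .
\end{align*}
We bound the sum over $j$ of each part.

\emph{Fine scales.} Within an epoch, each coordinate of $\bar\bz_{k,s}$ is affine in $s$. By~\eqref{eq:fill}, its slope is at most $2^{-j}$ times the sum of the absolute values of that coordinate of $\bv_{s-1},\dots,\bv_{s-2^{j+2}}$. By the triangle inequality, the sequence of slope vectors has norm at most $4|\bv|$. Hence, by~\eqref{eq:class}, the differences $\br_{j,s+1}-\br_{j,s}$ with $s$ and $s+1$ in one epoch form a sequence of norm at most $5\kappa L2^{-j}|\bv|$.

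On a block of length $n$, the sum of squared deviations from the mean is at most $n^2$ times the sum of squared consecutive differences. Each block of $E_{j^-}$ lies in one epoch, and $\beps_j-\br_j$ is constant on it. If $j^-=0$ the first part vanishes, and otherwise
\begin{align*}
|(I-E_{j^-})\beps_j|\le2^{j-q}\cdot5\kappa L2^{-j}|\bv| .
\end{align*}
The sum over at most $2^q$ classes is at most $5\kappa L|\bv|$.

\emph{Coarse scales.} A block of $E_{j+2q}$ consists of $2^q$ frames $m,\dots,m+2^q-1$. The mean of $\beps_j$ over it telescopes to $2^{-q}(\bar\br_{j,m+2^q-1}-\bar\br_{j,m-1})$. Therefore
\begin{align*}
|E_{j+2q}\beps_j|^2\le4\cdot2^{-q}\sum_m2^{j+q}\|\bar\br_{j,m}\|^2\le4\cdot2^{-q}|\br_j|^2 .
\end{align*}
By the Cauchy--Schwarz inequality, these norms sum to at most $2A$.

\emph{Intermediate scales.} The projections $D_i=E_i-E_{i+1}$ are mutually orthogonal. The middle part of $\beps_j$ is the sum of $D_i\beps_j$ over $j^-\le i<j+2q$, and each $i$ occurs for at most $3q$ values of $j$. Since $|\beps_j|\le2|\br_j|$,
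\begin{align*}
\Big|\sum_j(E_{j^-}-E_{j+2q})\beps_j\Big|^2\le3q\sum_j\sum_i|D_i\beps_j|^2\le12q\,A^2 .
\end{align*}
Adding the three bounds proves the claim.
\end{proof}

\subsection{Error of the Aggregated Gradient}
For a random sequence, write $\rms{\bu}^2=N^{-1}\sum_{s=0}^{N-1}\E\|\bu_s\|^2$. All second moments below are finite, by induction on the steps. By~\eqref{eq:update}, $L^2\E|\bv|^2=N\rms{\bg}^2/4$.

Fix a step $s$. Let $m_j$ be its frame for class $j$, and let $s_j^*$ be the step replayed from frame $m_j-1$. If $m_j=0$, all terms involving $s_j^*$ are zero. Then
\begin{align}
\bg_s-\nabla F(\bx_s)=-\sum_j\beps_{j,s}+\sum_j\big(\br_{j,s_j^*}-\bar\br_{j,m_j-1}\big)+\mathbf b_s+\boldsymbol\zeta_s+\boldsymbol\xi_s.\label{eq:decomp}
\end{align}
Here $\mathbf b_s=\sum_{k\in\cI}\tilde w_k\nabla F_k(\bx_s)-\nabla F(\bx_s)$. Each device enters $\bg_s$ through at most three uploads, namely $\bu_{k,s}$, $\bu'_k$, and $\bu_{k,s_j^*}$. The term $\boldsymbol\xi_s$ collects their minibatch errors. The term $\boldsymbol\zeta_s$ collects the differences between the exact gradients at the noisy and the noiseless query points.

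\emph{The first two terms.} Order the classes by the times of their replays. Given everything before its replay, $\br_{j,s_j^*}-\bar\br_{j,m_j-1}$ has mean zero, and the earlier terms are known. These terms are thus orthogonal. The second moment of each is at most the mean of $\E\|\br_{j,s'}\|^2$ over frame $m_j-1$. Summed over $s<N$, the second moments of the second sum in~\eqref{eq:decomp} total at most $\E A^2$. By Lemma~\ref{lem:orth} and~\eqref{eq:class}, the first two terms together have $\rms{\cdot}$-norm at most
\begin{align}
\big(5+35(3+\sqrt{12q})\big)\frac\kappa2\rms{\bg}\le165\,\ell\,\frac\kappa2\rms{\bg}\le\frac12\rms{\bg}.\label{eq:absorb}
\end{align}

\emph{Scheduling bias.} We have $\mathbf b_s=-(1-w_{\rm out})^{-1}\sum_{k\notin\cI}w_k(\nabla F_k-\nabla F)(\bx_s)$. The Cauchy--Schwarz inequality gives $\|\mathbf b_s\|^2\le4w_{\rm out}\omega^2$.

\emph{Channel noise.} The first $n_k$ receptions of all coordinates fall within $a_kn_k$ rounds, at deterministic times. Noises of distinct rounds are orthogonal by Assumption~3. The noise in one averaged vector thus has second moment at most
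\begin{align*}
\frac{a_kn_k\sigma_k^2}{n_k^2}\le\frac{W_ka_k^2\sigma_k^2}{\Lambda}.
\end{align*}
Rule~\eqref{eq:fill} multiplies the root-mean-square bound by at most $5$. The same bound holds at step $s_j^*$, because this index is independent of the noise that precedes its replay. Devices with $a_k=T$ use no noisy value. Assumption~1 and the triangle inequality give
\begin{align*}
\rms{\boldsymbol\zeta}\le(5+1+5)L\cdot2\nu/\sqrt\Lambda=22L\nu/\sqrt\Lambda .
\end{align*}

\emph{Minibatch noise.} Each replay index is independent of everything before it. The minibatch errors therefore remain martingale differences after conditioning on all replay indices. Hence
\begin{align*}
\rms{\boldsymbol\xi}^2\le\frac{3\gamma^2}{B\tau}\sum_{k\in\cI}\tilde w_k^2\le\frac{12\bar\gamma^2}B .
\end{align*}
Combining these bounds with~\eqref{eq:decomp} and~\eqref{eq:absorb} yields
\begin{align}
\rms{\bg-\nabla F(\bx)}^2\le\frac12\rms{\bg}^2+6\Big(4w_{\rm out}\omega^2+\frac{484L^2\nu^2}\Lambda+\frac{12\bar\gamma^2}B\Big).\label{eq:err}
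\end{align}

\subsection{Descent}
Smoothness, \eqref{eq:update}, and the identity $2\langle\mathbf a,\mathbf b\rangle=\|\mathbf a\|^2+\|\mathbf b\|^2-\|\mathbf a-\mathbf b\|^2$ give
\begin{align*}
\|\nabla F(\bx_s)\|^2+\tfrac12\|\bg_s\|^2\le4L\big(F(\bx_s)-F(\bx_{s+1})\big)+\|\bg_s-\nabla F(\bx_s)\|^2 .
\end{align*}
Average over $s$, take expectations, and insert~\eqref{eq:err}. The terms in $\rms{\bg}^2$ cancel, which leaves
\begin{align*}
\cE\le\frac{32BL\Delta}T+24w_{\rm out}\omega^2+\frac{2904L^2\nu^2}\Lambda+\frac{72\bar\gamma^2}B .
\end{align*}
The bound on the quantities in~\eqref{eq:three} now gives~\eqref{eq:main}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:lower}}
\label{app:lower}

\subsection{A Chain with One Active Link}
Assumption~4 must hold with a constant that does not grow with the length of the chain. We therefore build a chain in which at most one link is active at any point. Let
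\begin{align*}
\varphi(u)=\begin{cases}1,&u\le0,\\ 1-2u^2,&0\le u\le1/2,\\ 2(1-u)^2,&1/2\le u\le1,\\ 0,&u\ge1.\end{cases}
\end{align*}
Then $-2\le\varphi'\le0$, $\varphi'$ is $4$-Lipschitz, and $\varphi'^2\le8\varphi$ with equality on $[1/2,\infty)$. For $\bx\in\mathbb{R}^m$, define
\begin{gather*}
S_i=\sum_{j<i}\varphi(x_j),\qquad \Phi_i=\varphi(2S_i)\,\varphi(x_i+\tfrac12),\\
H=\sum_{j=1}^m\big(5\varphi(x_j)+\min\{x_j,0\}^2\big),\qquad \Psi=H+\sum_{i=1}^m\Phi_i .
\end{gather*}
Let $i(\bx)$ be the first index with $x_i\le1/2$, or $\infty$ if there is none.

\begin{lemma}\label{lem:chain}
The following hold.
\begin{enumerate}
\item[(i)] $\nabla\Phi_i(\bx)=\mathbf0$ unless $i=i(\bx)$, and $\|\nabla\Phi_i\|^2\le68$.
\item[(ii)] $\nabla H$ is $20$-Lipschitz, and any sum of distinct $\nabla\Phi_i$ is $100$-Lipschitz.
\item[(iii)] $\min\Psi=0$ and $\Psi(\mathbf0)\le6m$.
\item[(iv)] If $x_i=0$, then $\partial_iH=0$, $\partial_i\Phi_{i'}=0$ for $i'\ne i$, and $|\partial_i\Phi_i|\le2$.
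\item[(v)] If some coordinate of $\bx$ is at most $1/2$, then $\|\nabla\Psi(\bx)\|\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $i<i(\bx)$, the second factor of $\Phi_i$ vanishes together with its derivative. If $i>i(\bx)$, then $S_i\ge1/2$ and the same holds for the first factor. Where $S_i<1/2$ we have $\|\nabla S_i\|^2\le8S_i\le4$, so $\|\nabla\Phi_i\|^2\le8^2+2^2$. This proves (i).

The claim about $H$ in (ii) is immediate. The other gradients are locally Lipschitz, so it suffices to bound their Jacobians almost everywhere. Near a point with no coordinate equal to $1/2$, only $\Phi_{i(\bx)}$ can be nonzero. Its Hessian has four parts. The part proportional to $\nabla S_i\nabla S_i^\top$ has norm at most $64$, and the part proportional to $\nabla^2S_i$ at most $16$. The mixed part has norm at most $16$, since $S_i$ does not depend on $x_i$. The $(i,i)$ part has norm at most $4$. These add up to $100$.

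Claim (iii) follows from $\Psi\ge0$, $\Psi(\mathbf1)=0$, and $\Psi(\mathbf0)=5m+1/2$. Claim (iv) follows from $\varphi'(0)=0$ and $|\varphi'|\le2$.

For (v), let $i=i(\bx)$. For $j<i$,
\begin{align*}
\partial_j\Psi=\varphi'(x_j)\big[5+2\varphi'(2S_i)\varphi(x_i+\tfrac12)\big],
\end{align*}
and the bracket is at least $1$. As $x_j>1/2$, we get $\|\nabla\Psi\|^2\ge8S_i$, which settles the case $S_i\ge1/4$. Otherwise $\varphi(2S_i)\ge1/2$, and
\begin{align*}
-\partial_i\Psi\ge2|x_i|+\tfrac12|\varphi'(x_i+\tfrac12)|=2|x_i|+\max\{1-2|x_i|,0\}\ge1 .
\end{align*}
This proves (v).
\end{proof}

For $\epsilon,\mu>0$, distinct coordinates $c_1,\dots,c_m$, and a function $G$ on $\mathbb{R}^m$, write
\begin{align*}
\widehat G(\btheta)=\frac{\epsilon^2}\mu\,G\Big(\frac\mu\epsilon(\theta_{c_1},\dots,\theta_{c_m})\Big).
\end{align*}
This multiplies gradient norms by $\epsilon$ and smoothness constants by $\mu$.

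\subsection{Proof of Part (a)}
We may assume $\omega>0$. Put
\begin{align*}
n=\lceil T/a\rceil,\qquad m=2n\le\frac{4T}a,\qquad \mu=\frac{WL}{120},\qquad \epsilon^2=\frac W{3000}\min\Big\{\omega^2,\frac{aL\Delta}T\Big\}.
\end{align*}
Let $t_r=1+(r-1)(a+1)$. By hypothesis, we can choose distinct coordinates $c_1,c_3,\dots,c_{2n-1}$ such that $c_{2r-1}$ reaches no device of $\cS$ in rounds $t_r,\dots,t_r+a-2$. Rounds after $T-1$ deliver nothing. Choose $c_2,c_4,\dots,c_{2n}$ among the remaining coordinates, and set
\begin{align*}
F_k=\widehat H+\frac1W\sum_{i\ \rm even}\widehat\Phi_i\quad(k\in\cS),\qquad
F_k=\widehat H+\frac1{1-W}\sum_{i\ \rm odd}\widehat\Phi_i\quad(k\notin\cS).
\end{align*}
Then $F=\widehat\Psi$. By Lemma~\ref{lem:chain} and $W\le1-W$, each $F_k$ has smoothness at most $120\mu/W=L$. The initial gap is at most $6m\epsilon^2/\mu\le2880T\epsilon^2/(aWL)\le\Delta$. Since at most one link is active,
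\begin{align*}
\sum_kw_k\|\nabla F_k-\nabla F\|^2\le\sum_kw_k\|\nabla F_k-\nabla\widehat H\|^2\le\frac{68\epsilon^2}W\le\omega^2 .
\end{align*}

Say that $\cS$ owns the even indices and its complement owns the odd ones. By Lemma~\ref{lem:chain}(iv), a device that does not own $i$ can acquire coordinate $c_i$ only from the broadcast. By Lemma~\ref{lem:chain}(i), for $i\ge2$ the coordinate $c_i$ first appears in the system when an owner of $i$ queries a point whose coordinate $c_{i-1}$ is nonzero.

We show by induction that $c_{2r-1}$ is zero in all broadcasts before round $t_r$. This holds for $r=1$ because $\btheta^{(0)}=\mathbf0$. Suppose it holds for $r$. By the choice of $c_{2r-1}$, no device of $\cS$ acquires it before round $t_r+a-1$. Hence $c_{2r}$ is zero in all broadcasts before round $t_r+a$. The devices outside $\cS$ cannot acquire $c_{2r}$ earlier, so $c_{2r+1}$ is zero in all broadcasts before round $t_r+a+1=t_{r+1}$.

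The returned model obeys the same rule as a broadcast in round $T$. Since $t_n+a=n(a+1)>T$, its coordinate $c_m$ is zero. Lemma~\ref{lem:chain}(v) gives $\cE\ge\epsilon^2$. \hfill$\blacksquare$

\subsection{Proof of Part (b)}
We may assume $\gamma>0$. Put $\mu=L/120$, $\epsilon^2=V/1000$, $\pi=\min\{1,4\epsilon^2/\gamma^2\}$, and $m=\lfloor2\pi K\tau T\rfloor+1\le d$. Let every $F_k$ equal $\widehat\Psi$, which is $L$-smooth. The initial gap is at most
\begin{align*}
\frac{720m\epsilon^2}L\le\frac{720}L\Big(\frac{8K\tau T\epsilon^4}{\gamma^2}+\epsilon^2\Big)\le\Delta .
\end{align*}
At each evaluation, draw an independent Bernoulli variable $\chi$ with mean $\pi$. By Lemma~\ref{lem:chain}(i) and (iv), at most one coordinate is zero in the query point and nonzero in the gradient, and that gradient entry has magnitude at most $2\epsilon$. Multiply this entry by $\chi/\pi$. The result is unbiased, with variance at most $4\epsilon^2(1-\pi)/\pi\le\gamma^2$.

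A new coordinate enters the system only when $\chi=1$. There are at most $K\tau T$ evaluations, so by Markov's inequality fewer than $m$ of them succeed with probability at least $1/2$. On that event, some chain coordinate of the returned model is zero. Lemma~\ref{lem:chain}(v) gives $\cE\ge\epsilon^2/2$. \hfill$\blacksquare$

\section{Proofs of the Corollaries}
\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:minimax}}
Put $\bar a_k=\min\{1/p_k,T\}$ and $k_0=\lfloor K/2\rfloor$, so that $R=\max_k(k/K)\min\{\omega^2,\bar a_kL\Delta/T\}$.

For the lower bound, let $k\le k_0$, $\cS=\{1,\dots,k\}$, and $a=\min\{\lceil1/(2p_k)\rceil,T\}\ge\bar a_k/2$. Since the masks are nested, $a-1$ rounds deliver at most $(a-1)p_kd\le d/2$ coordinates to $\cS$, whatever the permutations. At least $d/2\ge T$ coordinates remain, so Theorem~\ref{th:lower}(a) bounds $\cE^*$ below by a constant times the $k$th term of $R$. A term with $k>k_0$ is at most three times the term $k_0$, since $\bar a_k\le\bar a_{k_0}$ and $k_0/K\ge1/3$. Theorem~\ref{th:lower}(b) supplies $V$.

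For the upper bound, if $V=L\Delta$, return $\btheta^{(0)}$. Otherwise use the ages of Lemma~\ref{lem:interleave}. Leave out the devices $1,\dots,k_1$, where $k_1\in\{0,\dots,k_0\}$ is the largest index with $k_1\omega^2/K\le R$. Then $w_{\rm out}\omega^2\le R$. Every $k>k_1$ satisfies $(k/K)\bar a_kL\Delta/T\le R$. For $k\le k_0$ this follows from $k\omega^2/K>R$, and for $k>k_0$ it follows from the hypothesis on $\omega^2$. Finally, $W_k=k'/K$, where $k'\ge k$ is the last index with age $a_k$. Hence $PL\Delta/T\le4R$, and Theorem~\ref{th:upper} applies. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:two}}
For (a), schedule all devices. Give the static devices age $1$ and the dynamic devices the age of Lemma~\ref{lem:interleave}. Then $\ell\le\sqrt2$, $P\le1+4w_D/(1-\lambda)$, and $\nu\le\sigma_S+4w_D^{3/2}\sigma_D/(1-\lambda)$ in Theorem~\ref{th:upper}.

For (b), some coordinate never reaches a dynamic device, and $d\ge2$. Theorem~\ref{th:lower}(a) with $a=T$ gives the lower bound. For the upper bound, use ages $1$ and $T$, so that $\nu\le\sigma_S$. Scheduling all devices gives $P\le1+w_DT$ and $w_{\rm out}=0$. Scheduling only the static devices gives $P=1$ and $w_{\rm out}=w_D$. The better of the two choices in Theorem~\ref{th:upper} proves the claim. \hfill$\blacksquare$

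\begin{thebibliography}{99}
\bibitem{McMahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
\bibitem{KLB} M. Karbalayghareh, D. J. Love, and C. G. Brinton, ``Coherence-aware distributed learning under heterogeneous downlink impairments,'' arXiv:2510.25917, 2025.
\bibitem{Amiri} M. M. Amiri, D. G\"und\"uz, S. R. Kulkarni, and H. V. Poor, ``Convergence of federated learning over a noisy downlink,'' arXiv:2008.11141, 2020.
\bibitem{Wei} X. Wei and C. Shen, ``Federated learning over noisy channels: Convergence analysis and design examples,'' arXiv:2101.02198, 2021.
\bibitem{Upadhyay} A. Upadhyay and A. Hashemi, ``Improved convergence analysis and SNR control strategies for federated learning in the presence of noise,'' arXiv:2307.07406, 2023.
\bibitem{Qin} Z. Qin, Z. Jin, J. Huang, M. Xiao, and X. Chen, ``Rateless coding for efficient model broadcast in federated learning,'' arXiv:2611.15499, 2026.
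\bibitem{Hu} C.-H. Hu, Z. Chen, and E. G. Larsson, ``Mixed-timescale differential coding for downlink model broadcast in wireless federated learning,'' arXiv:2607.13119, 2026.
\bibitem{KLB2} M. Karbalayghareh, D. J. Love, and C. G. Brinton, ``Coherence-aware over-the-air distributed learning under heterogeneous link impairments,'' arXiv:2603.08641, 2026.
\bibitem{Gu} X. Gu, K. Huang, J. Zhang, and L. Huang, ``Fast federated learning in the presence of arbitrary device unavailability,'' arXiv:2106.04159, 2021.
\bibitem{TR} A. Tyurin and P. Richt\'arik, ``Optimal time complexities of parallel stochastic optimization methods under a fixed computation model,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{Ringleader} A. Maranjyan and P. Richt\'arik, ``Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity,'' arXiv:2509.22860, 2025.
\bibitem{Gruntkowska} K. Gruntkowska, A. Tyurin, and P. Richt\'arik, ``Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity,'' arXiv:2402.06412, 2024.
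\bibitem{Tyurin} A. Tyurin, ``Proving the limited scalability of centralized distributed optimization via a new lower bound construction,'' arXiv:2506.23836, 2025.
\bibitem{Patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{Kosson} A. Kosson, V. Chiley, A. Venigalla, J. Hestness, and U. K\"oster, ``Pipelined backpropagation at scale: Training large models without batches,'' in \emph{Proc. MLSys}, 2021.
\bibitem{Scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.
\bibitem{Dorronsoro} J. R. Dorronsoro, ``A characterization of potential spaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~95, pp.~21--31, 1985.
\bibitem{Jones} P. W. Jones, ``Rectifiable sets and the traveling salesman problem,'' \emph{Invent. Math.}, vol.~102, pp.~1--15, 1990.
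\bibitem{Carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, pp.~71--120, 2020.
\bibitem{AS} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{Arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' arXiv:1912.02365, 2019.
\end{thebibliography}

\end{document}
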